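# Limits of SVD-Based Initialization of the Tensor Power Method in Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia proposed starting the symmetric tensor power method from a vector computed by two successive matrix SVDs, as a possible remedy for the local extrema of blind deconvolution. We determine what this initialization achieves as the number $M$ of equalizer taps grows, for one source, a fixed channel with exponentially decaying memory, Gaussian noise and exact cumulants. Whenever the signal-to-noise ratio varies with frequency, the initial kurtosis tends to zero, although the optimum stays bounded away from zero. If that ratio has a single nondegenerate highest peak, not at a quarter of the sampling frequency, the initial response is asymptotically a Gaussian wave packet and its kurtosis is asymptotic to an explicit multiple of $M^{-1/2}$. Under similar peak conditions, the Tensor SVD start gives order $M^{-1}$, and any cascade of $r$ SVDs of the $n$th-order cumulant tensor gives exactly order $M^{-(n-2)/2^r}$. Finally, we construct first-order channels with colored noise, depending on $M$, on which the super-exponential algorithm started from either initialization never exceeds $O(1/M)$ times the optimum. This matches the known guarantee.

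## 1. Introduction

Blind equalizers based on higher-order statistics maximize a normalized cumulant of their output. With finitely many taps such criteria have undesirable local extrema [4], so the outcome of an ascent method like the Super-Exponential Algorithm (SEA) [3] depends on where it starts.

Kofidis and Regalia [1] identified the SEA with the symmetric tensor power method and introduced an initialization for fourth-order tensors (see also [2]). One takes a dominant singular vector of the square unfolding, folds it into a matrix, and takes a dominant singular vector again. We call this the square-unfolding (SU) initialization. If $\sigma_1$ and $\varsigma_1$ are the two singular values and the unfolding is semidefinite, the initial value of the quartic form lies, in modulus, between $\sigma_1\varsigma_1^2$ and $\sigma_1$ [1, Theorem 7]. In dimension $M$ this guarantees a fraction $1/M$ of the optimum.

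In simulations on static mixtures, the SU start often outperformed the one given by the Tensor SVD (TSVD) [5]. The authors of [1] asked for an explanation, and suggested that their method might lead to a solution of the local-extrema problem. Related schemes have since been analyzed for a rank-1 tensor in random noise [6, 7], and sequential SVDs have been compared with the TSVD for third-order tensors [8]. We know of no analysis for the shift-invariant tensors of deconvolution.

This paper provides one, for a single non-Gaussian source. The SU start turns out to produce a narrow-band filter, whose output is nearly Gaussian. Its response has length of order $\sqrt M$, and each further SVD only takes another square root of that length. For fourth-order cumulants, under the peak conditions of Section 2.2, the results are as follows.

| Initialization | Length of the response | Fraction of the optimum |
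|---|---|---|
| One SVD (TSVD) | $\Theta(M)$ | $\Theta(M^{-1})$ |
| Two SVDs (SU) | $\Theta(M^{1/2})$ | $\Theta(M^{-1/2})$ |
| Three SVDs (the deepest cascade) | $\Theta(M^{1/4})$ | $\Theta(M^{-1/4})$ |

In this setting, then, the SU start does beat the TSVD, and its guarantee can be improved on a fixed channel by a factor of order $\sqrt M$ and no more. Yet for long equalizers every cascade in the table loses to the customary single-tap start [13], whose value does not depend on $M$. When the channel may depend on $M$, the fraction $1/M$ cannot be improved in order even by running the SEA to convergence.

Two classical phenomena underlie the proofs. The first is the behavior of Toeplitz matrices at the spectral edge [9], where eigenvectors have a half-sine envelope; see [10] for a recent treatment. The second is the harmonic approximation of difference operators [11, 12]. Our operators are not exactly Toeplitz, and the potential in each SVD is the output of the previous one. We must therefore control that output together with its second differences, and we give the arguments in full.

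Section 2 describes the model and the initializations. Section 3 derives their asymptotic form and value. Section 4 studies the subsequent iterations, and Section 5 concludes.

**Notation.** We write $a^{\star m}$ for the $m$-fold outer power of a vector and $\|\cdot\|$ for the Euclidean, $\ell_2$ or $L^2$ norm. A *symbol* is a real, even, $2\pi$-periodic function, identified with the convolution operator having that frequency response. The identity is $1$, and $\Delta x_t=x_{t+1}-2x_t+x_{t-1}$. Limits refer to $M\to\infty$. Except in Theorem 3, constants may depend on the channel and the cumulant order, but never on $M$.

## 2. The Deconvolution Tensor: Definitions and Properties

### 2.1. The Model

A real i.i.d. source of unit variance, with a nonzero cumulant of even order $n\ge4$, reaches $P$ sensors through a nonzero impulse response $h_t\in\mathbb R^P$. The noise is stationary, Gaussian and independent of the source. We assume that $h$ and the noise autocorrelation decay exponentially, and that the spectral density matrix $S(\omega)$ of the observations is positive definite for all $\omega$.

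An equalizer has taps $g_j\in\mathbb R^P$, $j\in I=\{1,\dots,M\}$. Its response to the source is $y=\mathbf Hg$, where $y_t=\sum_jh_{t-j}^Tg_j$. Its output variance is $\langle g,Rg\rangle$, where $R$ is the doubly infinite block-Toeplitz covariance operator. Let $R_M$ be the restriction of $R$ to $I$, and put $s=R_M^{1/2}g$. These are orthonormal coordinates on the space of attainable responses of [1]. Then $y_t=\langle a_t,s\rangle$ for certain $a_t\in\mathbb R^{PM}$. The normalized output cumulant, divided by that of the source, is

$$
J(s)=\langle\mathcal T,s^{\star n}\rangle=\sum_{t\in\mathbb Z}y_t^n,\qquad \mathcal T=\sum_{t\in\mathbb Z}a_t^{\star n},\qquad\|s\|=1. \tag{1}
$$

We have $\|y\|\le1$, so $J\le\|y\|_\infty^{n-2}\le1$. The maximum $J^*$ is positive and nondecreasing in $M$.

**Definition 1 (Wiener spectrum).** With $H$ the frequency response of $h$, let

$$
W(\omega)=H(\omega)^*S(\omega)^{-1}H(\omega)=\sum_tw_te^{-i\omega t},\qquad W_m(\omega)=\sum_tw_t^m e^{-i\omega t}. \tag{2}
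$$

These symbols are analytic, and $0\le W\le1$. If the noise spectrum is nonsingular, then $W=\mathrm{snr}/(1+\mathrm{snr})$, where $\mathrm{snr}(\omega)$ is the signal-to-noise ratio at frequency $\omega$.

Let $A_m$ map an $m$th-order tensor $\xi$ to the sequence $\langle\xi,a_t^{\star m}\rangle$. The operator $Q_m=A_mA_m^T$ has entries $\langle a_t,a_{t'}\rangle^m$.

**Lemma 1 (Comparison with a convolution).** *For fixed $m$ we have $0\preceq Q_m\preceq W_m$. There are $C$ and $\rho<1$ such that*

$$
|(Q_m)_{t,t'}|\le C\rho^{|t-t'|+\operatorname{dist}(t,I)},\qquad
|(Q_m)_{t,t'}-w_{t-t'}^m|\le C\rho^{|t-t'|+\operatorname{dist}(t,\mathbb Z\setminus I)}. \tag{3}
$$

*Proof:* Let $G$ be $R_M^{-1}$ extended by zeros. Then $Q_1=\mathbf HG\mathbf H^T$ and $W=\mathbf HR^{-1}\mathbf H^T$. The maximum of $2\langle v,\mathbf Hg\rangle-\langle g,Rg\rangle$ is $\langle v,Q_1v\rangle$ over $g$ supported in $I$, and $\langle v,Wv\rangle$ over all $g$. Hence $Q_1\preceq W$, and the Schur product theorem gives $Q_m\preceq W_m$.

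For the decay we use the Combes–Thomas argument. Conjugation by $\operatorname{diag}(e^{\epsilon j})$ changes $R$ and $R_M$ by $O(|\epsilon|)$ in norm. For small $\epsilon$ of either sign, the conjugated inverses are therefore uniformly bounded. Thus $R^{-1}$ and $G$ decay exponentially away from the diagonal, uniformly in $M$.

If $\Pi$ projects onto the indices in $I$, then $(1-GR)\Pi=0$, so

$$
W-Q_1=\mathbf H(1-GR)(1-\Pi)R^{-1}\mathbf H^T .
$$

Expand the entries of this product, and of $\mathbf HG\mathbf H^T$, as sums over index paths from $t$ to $t'$. Each term is exponentially small in the length of its path. The path must visit $\mathbb Z\setminus I$ in the first product and $I$ in the second. This proves (3) for $m=1$, and entrywise powers give the rest. ∎

Two consequences will be used often. For a unit tensor $\xi$ and a symbol $\Theta\geq0$,

$$
|(A_m\xi)_t|\le (Q_m)_{t,t}^{1/2}\le C\rho^{\operatorname{dist}(t,I)/2}, \tag{4}
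$$

$$
\Theta W_m\le1\quad\Longrightarrow\quad\langle A_m\xi,\Theta A_m\xi\rangle\le\|\Theta^{1/2}Q_m\Theta^{1/2}\|\le1. \tag{5}
$$

### 2.2. Cascades of SVDs

> **Algorithm 1: SVD Cascade of Depth $r$**
>
> *Data:* orders $n=m_0>m_1>\dots>m_r=1$, and $\mathcal T_0=\mathcal T$.
>
> *Iteration:* for $j=1,\dots,r$, unfold $\mathcal T_{j-1}$ with $p=m_j$ row indices and $q=m_{j-1}-m_j$ column indices. Let $\mathcal T_j$ be any dominant unit left singular vector, folded into a tensor of order $p$.
>
> *Output:* $s(0)=\mathcal T_r$.

For $n=4$, the orders $(4,1)$ give the TSVD start and $(4,2,1)$ the SU start. The orders $(4,3,2,1)$ give the successive SVDs used in [8].

Suppose the current tensor is proportional to $\sum_tx_ta_t^{\star(p+q)}$, as it is initially with $x\equiv1$. Its unfolding is $A_p^TXA_q$, where $X=\operatorname{diag}(x)$. Let $(\sigma,\xi,\eta)$ be a dominant singular triple, and put $y=A_p\xi$ and $z=A_q\eta$. Then

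$$
\sigma\xi=A_p^TXz,\qquad \sigma y=Q_pXz,\qquad\sigma z=Q_qXy,\qquad\sigma=\langle y,Xz\rangle. \tag{6}
$$

The next tensor thus has the same form, with weights proportional to $Xz$. In the last step, $y$ is the response of the initial equalizer.

**Definition 2 (Regular cascade).** A symbol $V$ *peaks at* $\omega_0\in[0,\pi]$ if $\omega_0$ is its only maximizer in $[0,\pi]$ and $V''(\omega_0)<0$. A cascade of depth one is *regular* for the channel if $W_1W_{n-1}$ peaks at some $\omega_0$. A deeper cascade is *regular* if $W_p$ and $W_q$ both peak at $0$ in every step but the last, and both peak at a common $\omega_0$ in the last.

**Fact 1 (Sufficient conditions).**

1. If all $w_t\ge0$ and $w_1>0$, every cascade is regular, with $\omega_0=0$.
2. If $W$ peaks at $\omega_0\ne\pi/2$, the SU cascade is regular.

*Proof:* Use $W_m(0)-W_m(\omega)=\sum_tw_t^m(1-\cos t\omega)$. This gives the first claim. For the second, it suffices that $d=\gcd\{t:w_t\ne0\}$ equal $1$. The maximizers $\pm\omega_0$ of $W$ form a set invariant under translation by $2\pi/d$, so $d>1$ would force $d=2$ and $\omega_0=\pi/2$. ∎

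## 3. SVD Cascades for Long Equalizers

In Sections 3.1–3.3, let $\omega_0$ be the peak frequency of the step under study. We rescale $A_p$ and $A_q$, and with them $\sigma,y,z,Q_p,Q_q,W_p,W_q$, so that $W_p(\omega_0)=W_q(\omega_0)=1$. We put $V=W_pW_q$.

### 3.1. Wave Packets

Let $\ell\to\infty$ be a length, $\tau$ an integer center, and $u_t=(t-\tau)/\ell$. Put $c_0=\sqrt2$ if $0<\omega_0<\pi$, and $c_0=1$ otherwise. For a function $\phi$ on $\mathbb R$, taken real when $c_0=1$, define

$$
[\phi]_t=c_0\,\ell^{-1/2}\operatorname{Re}\big(\phi(u_t)e^{i\omega_0t}\big).
$$

We say that $y$ *has shape* $\Phi$ if $\sqrt\ell\,\|y-[e^{i\varphi}\Phi]\|_\infty\to0$ for suitable phases $\varphi=\varphi(M)$. Two shapes will occur:

$$
\Phi_1(u)=\sqrt{2/\pi}\,\cos u\;\mathbf 1_{|u|\le\pi/2},\qquad\Phi_2(u)=\pi^{-1/4}e^{-u^2/2}.
$$

Let $\psi$ be real, smooth, compactly supported and of unit norm. The associated *test vector* is $v=[\psi]/\|[\psi]\|$. By Poisson summation and Taylor's formula, every smooth symbol $K$ with $K(\omega_0)=K'(\omega_0)=0$ satisfies

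$$
\ell^2\langle v,Kv\rangle\to\tfrac12K''(\omega_0)\|\psi'\|^2,\qquad\|Kv\|=O(\ell^{-2}). \tag{7}
$$

A *well* is a smooth symbol $K\ge0$ whose only zero in $[0,\pi]$ is $\omega_0$, with $K''(\omega_0)>0$.

**Lemma 2 (Compactness).** *Let $K$ be a well. Suppose that real sequences $y=y(M)$ satisfy*

$$
\|y\|=O(1),\qquad \ell^2\langle y,Ky\rangle=O(1),\qquad\lim_{b\to\infty}\limsup_{M\to\infty}\sum_{|u_t|>b}y_t^2=0 .
$$

*Then along a subsequence there is a profile $\phi\in H^1(\mathbb R)$ such that:*

- *(a) $\sqrt\ell\,\|y-[\phi]\|_\infty\to0$;*
- *(b) $\|y\|\to\|\phi\|$, and $\sum_t\chi(u_t)y_t^2\to\int\chi|\phi|^2$ for continuous compactly supported $\chi$;*
- *(c) $\liminf\ell^2\langle y,Ky\rangle\ge\frac12K''(\omega_0)\|\phi'\|^2$.*

*Proof:* Take a small fixed interval $U$ centered at $\omega_0$, and set

$$
\phi_M(u)=\frac{c_0\sqrt\ell}{2\pi}\int_U\hat y(\omega)\,e^{i(\omega-\omega_0)(\tau+\ell u)}\,d\omega .
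$$

This function is real when $c_0=1$. The sequence $[\phi_M]$ is the part of $y$ with frequencies in $\pm U$. The remainder has norm $O(1/\ell)$, since $K$ is bounded below outside $\pm U$.

Given $\epsilon>0$, choose $U$ small enough. Plancherel's theorem then gives

$$
\|\phi_M\|^2=\|y\|^2+O(\ell^{-2}),\qquad \big(\tfrac12K''(\omega_0)-\epsilon\big)\|\phi_M'\|^2\le\ell^2\langle y,Ky\rangle .
$$

A subsequence therefore converges to some $\phi$, weakly in $H^1$ and locally uniformly. Changing $U$ changes $\phi_M$ by $O(1/\ell)$ in $L^2$, so $\phi$ does not depend on $U$. Weak lower semicontinuity gives (c).

The second part of (b) follows from local uniform convergence and Riemann sums; when $c_0=\sqrt2$, the terms carrying $e^{\pm2i\omega_0t}$ average out. The tail hypothesis then gives $\|y\|\to\|\phi\|$, so $\phi_M\to\phi$ in $L^2$. The inequality $\|F\|_\infty^2\le\|F\|\|F'\|$ makes this convergence uniform, which proves (a). ∎

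### 3.2. The First SVD

**Lemma 3 (Half-sine shape).** *Let $x\equiv1$, and let $V$ peak at $\omega_0$. Put $\ell=M/\pi$ and $\tau=\lfloor M/2\rfloor$. Then $1-\sigma=O(\ell^{-2})$, and $y$ and $z$ have shape $\Phi_1$.*

*Proof:* The symbol $K=(1-V)/(W_p+1-V)$ is a well with $K''(\omega_0)=-V''(\omega_0)$. Since $(W_q+K)W_p\le1$, Lemma 1 and (5) give

$$
\sigma^2=\langle y,Q_qy\rangle\le\langle y,W_qy\rangle\le1-\langle y,Ky\rangle. \tag{8}
$$

Take a test vector $v$ with $\psi$ supported inside $(-\pi/2,\pi/2)$, and try $A_p^Tv$ as a left vector. By (3), replacing $Q_p,Q_q$ by $W_p,W_q$ causes an error exponentially small in $M$. Hence

$$
1-\sigma^2\le1-\frac{\langle Q_pv,Q_qQ_pv\rangle}{\langle v,Q_pv\rangle}
=\frac{\langle v,W_p(1-V)v\rangle}{\langle v,W_pv\rangle}+o(\ell^{-2})
=\frac{K''(\omega_0)\|\psi'\|^2+o(1)}{2\ell^2}. \tag{9}
$$

The infimum of $\|\psi'\|^2$ is $1$. Thus $\limsup\ell^2\langle y,Ky\rangle\le\frac12K''(\omega_0)$.

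By (4), Lemma 2 applies. Every profile $\phi$ vanishes outside $[-\pi/2,\pi/2]$ and satisfies $\|\phi'\|\le1$. Moreover $|W_q-1|\le C\sqrt K$, so $\|y\|^2-\langle y,W_qy\rangle\to0$. By (8) and (9), $\|\phi\|=1$.

This is the equality case of Wirtinger's inequality, so $\phi=e^{i\varphi}\Phi_1$. Every subsequence has a further subsequence with such a profile, and so $y$ has shape $\Phi_1$. Exchanging $p$ and $q$ gives the claim for $z$. ∎

### 3.3. The Subsequent SVDs

Each later step depends on the curvature of the weights near their maximum. The following definition records what is needed.

**Definition 3 (Cap).** Weights $x$ form a *cap of width* $L\to\infty$ if, for some integers $\tau=M/2+o(M)$ and some $\Phi\in\{\Phi_1,\Phi_2\}$:

- $x_\tau=\|x\|_\infty=1$;
- $x_t-\Phi((t-\tau)/L)/\Phi(0)\to0$ uniformly on $\mathbb Z$;
- $L^2\Delta x_t-\Phi''((t-\tau)/L)/\Phi(0)\to0$ uniformly for $|t-\tau|\le L/2$.

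**Lemma 4 (Gaussian shape).** *Let $x$ be a cap of width $L=O(M)$ and center $\tau$. Let $W_p$ and $W_q$ both peak at $\omega_0$, and put*

$$
\gamma=-\tfrac12(\log V)''(\omega_0),\qquad\ell=\gamma^{1/4}L^{1/2}.
$$

*Then $1-\sigma=O(\ell^{-2})$, and $y$ and $z$ have shape $\Phi_2$.*

*Proof:* For both shapes, $\Phi''/\Phi(0)$ is negative on $[-\frac12,\frac12]$ and equals $-1$ at $0$. Since $\tau$ is a maximizer, $0\le1-x_{\tau\pm1}\le|\Delta x_\tau|=O(L^{-2})$. Sum the second differences starting from $\tau$, and use $L^2=\ell^4/\gamma$. For each fixed $b\ge1$ this gives

$$
\ell^2(1-x_t)-\tfrac\gamma2u_t^2\to0,\qquad x_{t\pm1}-x_t=O(\ell^{-3})\qquad\text{uniformly for }|u_t|\le b. \tag{10}
$$

The same summation gives $1-|x_t|\ge ck(k-1)/L^2$ for $k=|t-\tau|\le L/2$. Beyond that range, $1-|x_t|$ is bounded below by a positive constant. Hence, with $c>0$ independent of $b$,

$$
\ell^2(1-|x_t|)\ge cb^2\qquad\text{for }|u_t|\ge b\text{ and all large }M. \tag{11}
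$$

The symbols $K_p=1-W_p$ and $K_q=1-W_q$ are wells, with $K_p''(\omega_0)+K_q''(\omega_0)=2\gamma$. Applying (5) with $\Theta=1+K_p$ gives $\|y\|^2+\langle y,K_py\rangle\le1$, and likewise for $z$. Completing the square in $2\sigma=2\sum x_ty_tz_t$ yields

$$
2(1-\sigma)\ge\langle y,K_py\rangle+\langle z,K_qz\rangle+\sum_t(1-|x_t|)(y_t^2+z_t^2)+\sum_t|x_t|\big(y_t-\operatorname{sgn}(x_t)z_t\big)^2. \tag{12}
$$

In the other direction, trying the pair $A_p^Tv$, $A_q^Tv$ gives

$$
\sigma\ge\frac{\langle Q_pv,XQ_qv\rangle}{\langle v,Q_pv\rangle^{1/2}\langle v,Q_qv\rangle^{1/2}}. \tag{13}
$$

For a test vector $v$ we may again replace $Q_p,Q_q$ by $W_p,W_q$. Each of $K_pv$, $K_qv$ and $(1-X)v$ has norm $O(\ell^{-2})$. Expanding (13) and using (7) and (10), we obtain

$$
1-\sigma\le\langle v,(1-X)v\rangle+\tfrac12\langle v,(K_p+K_q)v\rangle+O(\ell^{-4})
=\frac{\gamma}{2\ell^2}\big(\|u\psi\|^2+\|\psi'\|^2+o(1)\big).
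$$

Letting $\psi$ approximate $\Phi_2$ shows that $\limsup2\ell^2(1-\sigma)\le\gamma$.

By (11) and (12), Lemma 2 applies to $y$ and $z$. The last sum in (12) forces their profiles to coincide; call the common profile $\phi$. Since $\sigma\le\|y\|\|z\|\le1$, we have $\|\phi\|=1$.

Multiply (12) by $\ell^2$ and pass to the limit, using (10) and parts (b) and (c) of Lemma 2. This gives $\|\phi'\|^2+\|u\phi\|^2\le1$. The only unit functions satisfying this inequality are the ground states $e^{i\varphi}\Phi_2$ of the harmonic oscillator. ∎

**Lemma 5 (Propagation of caps).** *In Lemma 3 or Lemma 4, suppose that $\omega_0=0$. Then a scalar multiple of the new weights $Xz$ is a cap of width $\ell$.*

*Proof:* Let $\Phi$ be the shape of $z$. Choose the sign of $Z=\pm\sqrt\ell\,z$ so that $Z_t-\Phi(u_t)\to0$ uniformly. We first show that the second differences of $Z$ converge as well.

Say that a sequence *tends to* a continuous function $F$ if it is $O(\ell^2)$ on $\mathbb Z$ and differs from $F(u_t)$ by $o(1)$ uniformly on $|u_t|\le b$, for each $b<1$. Convolution with an analytic symbol preserves this property, multiplying $F$ by the value of the symbol at $0$.

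By (6), $\sigma^2Z=Q_qXQ_pXZ$. The points with $|u_t|\le1$ lie at distance at least $M/10$ from $\mathbb Z\setminus I$. There, by (3), we may replace $Q_p,Q_q$ by $W_p,W_q$ with exponentially small error. With $D=\ell^2(1-X)$, we obtain

$$
\ell^2(1-V)Z=\ell^2(1-\sigma^2)Z-W_qDW_pXZ-VDZ+o(1)\qquad(|u_t|\le1). \tag{14}
$$

The diagonal of $D$ vanishes in Lemma 3, and tends to $\gamma u^2/2$ in Lemma 4 by (10). Along any subsequence on which $\ell^2(1-\sigma^2)$ converges, the left side of (14) therefore tends to a continuous function.

The symbol $B=(2-2\cos\omega)/(1-V)$ is analytic, and $-\Delta=B(1-V)$. Hence $\ell^2\Delta Z$ also tends to a continuous function. Summation by parts against smooth functions identifies it as $\Phi''$, whatever the subsequence.

Now put $x'=XZ$. Since $|x_t|\le1$, $x_t\to1$ for bounded $u_t$, and $\Phi$ vanishes at infinity, we have $x'_t-\Phi(u_t)\to0$ uniformly. Furthermore,

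$$
\Delta x'_t=x_t\Delta Z_t+(x_{t+1}-x_t)Z_{t+1}+(x_{t-1}-x_t)Z_{t-1}.
$$

By (10), or trivially when $x\equiv1$, the sequence $\ell^2\Delta x'$ tends to $\Phi''$. A maximizer of $|x'|$ lies at $\tau+o(\ell)$. Recentering there and dividing by the maximum gives a cap. ∎

### 3.4. The Value of the Initialization

We now return to the original scaling.

**Theorem 1 (Output of a regular cascade).** *Fix a channel as in Section 2.1 and a regular cascade of depth $r$. Let $\gamma_j$ be the value of $-\frac12(\log W_pW_q)''$ at the peak of step $j$, and put*

$$
\ell_1=M/\pi,\qquad\ell_j=\gamma_j^{1/4}\ell_{j-1}^{1/2}\quad(j\ge2).
$$

*Let $\Phi=\Phi_1$ if $r=1$, and $\Phi=\Phi_2$ otherwise. For any choice of dominant singular vectors there are $\tau=M/2+o(M)$ and phases $\varphi$ such that, uniformly in $t$, the response of $s(0)$ is*

$$
y_t=\sqrt{\frac{W(\omega_0)}{\ell_r}}\left[c_0\,\Phi\Big(\frac{t-\tau}{\ell_r}\Big)\cos(\omega_0t+\varphi)+o(1)\right]. \tag{15}
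$$

*Moreover,*

$$
J(s(0))\sim\kappa\,W(\omega_0)^{n/2}\,\ell_r^{1-n/2}\int\Phi^n=\Theta\big(M^{-(n-2)/2^r}\big), \tag{16}
$$

*where $\kappa\in[1,2^{n/2}]$ is the average over $t$ of $(c_0\cos(\omega_0t+\varphi))^n$.*

*Proof:* Apply Lemma 3 to the first step, and then Lemmas 5 and 4 alternately. This gives (15). The error term has $\ell_2$ norm $O(1)$ and supremum $o(\ell_r^{-1/2})$, so its $\ell_n$ norm is $o(\ell_r^{1/n-1/2})$. A Riemann sum for the main term gives (16), since $\ell_r=\Theta(M^{2^{1-r}})$. ∎

**Corollary 1 (The SU and TSVD initializations).** *Let $n=4$. Put $\kappa(\omega)=1$ for $\omega\in\{0,\pi\}$ and $\kappa(\omega)=3/2$ otherwise. If $W$ peaks at $\omega_0\ne\pi/2$ and $\gamma=-W''(\omega_0)/W(\omega_0)$, then*

$$
J(s_{\rm SU})\sim\frac{\kappa(\omega_0)W(\omega_0)^2}{\gamma^{1/4}\sqrt{2M}},\qquad\text{whereas}\qquad
\sigma_1\varsigma_1^2\sim\frac{2W(\omega_0)^2}{M},\quad\sigma_1\to\sum_tw_t^2 .
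$$

*If $W_1W_3$ peaks at $\omega_1\ne\pi/2$, then*

$$
J(s_{\rm TSVD})\sim\frac{3\kappa(\omega_1)W(\omega_1)^2}{2M}.
$$

*Proof:* Use Fact 1 and (16), with $\int\Phi_1^4=3/(2\pi)$ and $\int\Phi_2^4=(2\pi)^{-1/2}$. In the first SU step, Lemma 3 gives $\sigma_1\to W_2(0)$ and $\|z\|_\infty^2\sim2W_2(0)/M$. By (6) and Lemma 4, $\varsigma_1\sim W(\omega_0)\|z\|_\infty/\sigma_1$. ∎

In order of magnitude, the true SU value is thus the geometric mean of the two bounds of [1].

For an example, take $h_t=\alpha^t$ for $t\ge0$, with $0<\alpha<1$, in white noise of variance $\epsilon>0$. Then $W=1/(1+\epsilon|1-\alpha e^{-i\omega}|^2)$ is a multiple of a Poisson kernel, so every cascade is regular. The two-tap equalizer $(1,-\alpha)$ is almost perfect at low noise: for $n=4$ it gives $J=(1+\epsilon(1+\alpha^2))^{-2}$. By contrast,

$$
J(s_{\rm SU})\sim\big(1+\epsilon(1-\alpha)^2\big)^{-7/4}(2\alpha\epsilon)^{-1/4}(2M)^{-1/2}.
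$$

The best fourth-order cascade on this channel attains $\Theta(M^{-1/4})$, and no cascade of any fixed order attains a positive limit.

### 3.5. Channels with Arbitrary Peaks

The peak conditions determine the rate, but the decay itself does not need them.

**Theorem 2 (Vanishing initial kurtosis).** *Let $n=4$, and fix a channel as in Section 2.1 for which $W$ is not constant. Then $J(s_{\rm SU})\to0$ and $J(s_{\rm TSVD})\to0$, for any choice of dominant singular vectors.*

*Proof:* It suffices to find a continuous symbol $K\ge0$, with finitely many zeros on the circle, such that $\langle y,Ky\rangle\to0$. Indeed, the Cauchy–Schwarz inequality, applied near the zeros and away from them, then gives $\|y\|_\infty\le\frac1{2\pi}\int|\hat y|\to0$. Note also that (8) and (9) hold at any maximizer $\omega_0$ of $V$, whether or not it is unique or nondegenerate.

For the TSVD, $V=W_1W_3$ has mean $\sum_tw_t^4>w_0^4$. If $V$ were constant, Cauchy–Schwarz would give

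$$
V=\Big(\frac1{2\pi}\int\sqrt{W_1W_3}\Big)^2\le w_0\cdot w_0^3,
$$

a contradiction. So $V$ is analytic and nonconstant, and (8) and (9) finish this case.

For the SU start, rescale as before and let $d=\gcd\{t:w_t\ne0\}$. Since $d$ is an integer combination of finitely many such $t$, we have $1-W_2\ge c|1-e^{id\omega}|^2$. In the first step $K\ge(1-W_2)/2$, so (8) and (9), applied to $z$, give

$$
\sum_t(z_{t+d}-z_t)^2=O(M^{-2}).
$$

Also $\|z\|\ge\sigma\to1$, so (4) gives $\|z\|_\infty\ge cM^{-1/2}$.

Let $\tau$ maximize $|z|$, and put $x=z/z_\tau$. Then $|x_{\tau+kd}-1|\le C\sqrt{|k|/M}$ for all integers $k$. By (4), every point with $x_t\ge\frac12$ lies within $O(\log M)$ of $I$. It follows that $\operatorname{dist}(\tau,\mathbb Z\setminus I)\to\infty$.

In the second step, rescale so that $\max W=1$. Convolution by $w$ preserves each residue class modulo $d$ and acts identically on all of them. For any $\epsilon>0$ there is therefore a finitely supported unit vector $v$ on $d\mathbb Z$ with $\langle v,Wv\rangle\ge1-\epsilon$. Translate it by $\tau$ and insert it in (13). This gives

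$$
\liminf\sigma\ge\frac{\|Wv\|^2}{\langle v,Wv\rangle}\ge1-\epsilon.
$$

Inequality (12) needs only $\|x\|_\infty\le1$ and $0\le W\le1$. It now yields $\langle y,(1-W)y\rangle\to0$. ∎

## 4. The Super-Exponential Algorithm

In our coordinates the SEA reads

$$
s(k+1)=\frac{\tilde s}{\|\tilde s\|},\qquad\tilde s=\sum_t\langle a_t,s(k)\rangle^{n-1}a_t. \tag{17}
$$

The form $\langle\mathcal T,s^{\star n}\rangle$ is convex, so $J(s(k))$ is nondecreasing [1, proof of Theorem 6]. We first observe that no bounded number of iterations changes the exponent in (16).

**Corollary 2 (Recovery time).** *Under the hypotheses of Theorem 1,*

$$
J(s(k))\le C^{(n-1)^k}M^{-(n-2)/2^r}\qquad\text{for all }k\ge0.
$$

*Reaching a fixed fraction of $J^*$ therefore takes at least $\log_{n-1}\log M-O(1)$ iterations.*

*Proof:* We have $\|\tilde s\|\ge J(s(k))\ge J(s(0))\ge c\,\ell_r^{1-n/2}$. By (3), $Q_1$ is uniformly bounded on $\ell_\infty$. Hence $b_k=\sqrt{\ell_r}\,\|A_1s(k)\|_\infty$ satisfies $b_{k+1}\le Cb_k^{n-1}$, and $b_0=O(1)$ by (15). Finally, $J(s(k))\le b_k^{n-2}\ell_r^{1-n/2}$. ∎

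On some channels the iteration never recovers. Let $N$ be a large even integer, and put

$$
\theta=2^{-15},\qquad\delta=1/N,\qquad\beta=1-\delta,\qquad
H(\omega)=\frac12\left(\theta+\frac{\delta}{1-\beta e^{-i\omega}}\right). \tag{18}
$$

There is one sensor, and the noise has the positive spectrum $1-|H|^2$. The channel consists of a narrow resonance above a weak flat floor.

**Theorem 3 (A trapping region).** *There are absolute constants $C$ and $N_0$ with the following property. Let $n=4$, let $N\ge N_0$ be even, and take the channel (18). If $M\ge N$ and $s(0)$ is the SU or the TSVD initialization, then*

$$
J(s(k))\le\frac CN\,J^*\qquad\text{for all }k\ge0 .
$$

*The same holds for every fourth-order cascade once $M$ is large enough in terms of $N$.*

*Proof:* The observations are white, so $s=g$ and $a_t=(h_{t-j})_{j\in I}$. Doubling the $a_t$ only rescales $J$, so we work with

$$
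h_t=\theta\,\mathbf 1_{t=0}+f_t,\qquad f_t=\delta\beta^t\,\mathbf 1_{t\ge0}.
$$

We have $\sum f_t=1$, $\|f\|^2\le\delta$ and $\frac14\le\beta^N\le e^{-1}$. Also $\|A_1^Tv\|_\infty\le(1+\theta)\|v\|_\infty$. Write $y=h*g$, and define

$$
\Omega=\{g\ge0,\ g\ne0:\ \|y\|_\infty\ge2\theta\|g\|_\infty\}.
$$

*The value is small on $\Omega$.* For $g\in\Omega$, put $\Lambda=\|f*g\|_\infty$. Then

$$
\|y\|_\infty\le\Lambda+\theta\|g\|_\infty\le\Lambda+\tfrac12\|y\|_\infty,
$$

so $\|y\|_\infty\le2\Lambda\le2\sqrt\delta\,\|g\|$. For unit $g$ this gives $J\le4\delta(1+\theta)^2\le5\delta$. A single tap gives $J\ge\theta^4$. Hence $J\le5\theta^{-4}J^*/N$ on $\Omega$.

*The set $\Omega$ is invariant.* The next iterate is proportional to $g'$, where $g'_j=\sum_th_{t-j}y_t^3>0$. The maximum $\Lambda$ is attained at some $t_0\in I$, and $y_t\ge\Lambda\beta^{t-t_0}$ for $t\ge t_0$. For $j\in I$ with $|j-t_0|<N$, summing over $t\ge\max(j,t_0)$ gives

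$$
g'_j\ge\Lambda^3\beta^{3N}\frac{\delta}{1-\beta^4}\ge2^{-8}\Lambda^3 .
$$

Since $M\ge N$, this holds at $N$ consecutive points of $I$. At the last of them,

$$
h*g'\ge(1-\beta^N)\,2^{-8}\Lambda^3\ge2^{-9}\Lambda^3.
$$

On the other hand, $\|g'\|_\infty\le(1+\theta)(2\Lambda)^3\le2^4\Lambda^3$. Thus $\|h*g'\|_\infty\ge4\theta\|g'\|_\infty$, and $g'$ lies in the interior of $\Omega$.

It remains to place the starting points in $\Omega$. All unfoldings that occur have positive entries, since $a_t\ge0$ and $a_M>0$. By the Perron–Frobenius theorem we may take $g>0$ and all weights nonnegative. Write $Q=Q_1$. Its row sums are at most $(1+\theta)^2$, and its off-diagonal entries are at most $2\delta$. Also $Q_{t,t}\le h_0^2+\delta$ for all $t$, and $Q_{t,t}\ge h_0^2$ for $t\in I$.

*The TSVD start.* Here $\lambda g=A_1^TQ_3y$, where $\lambda$ is the top eigenvalue of $A_1^TQ_3A_1$. The all-ones equalizer has response at least $1-\beta^t>\frac13$ for $M/2\le t\le M$. Keeping only the diagonal of $Q_3$ in its Rayleigh quotient gives $\lambda\ge\theta^6/18$.

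The row sums of $Q_3$ are at most $(h_0^2+\delta)^3+4\delta^2(1+\theta)^2$, which is at most $2\theta^6$ for large $N$. Hence $\|y\|_\infty\ge\|g\|_\infty/72$, and $g\in\Omega$.

*The SU start.* The weights satisfy $Q_2x=\lambda x$, where $\lambda$ is now the top eigenvalue of $Q_2$. Normalize them so that $x_\tau=\|x\|_\infty=1$. For $t,t'\in\{N/2,\dots,N\}$, the taps $j\le N/2$ alone give

$$
Q_{t,t'}\ge\tfrac N2\,\delta^2\beta^{2N}\ge\delta/32.
$$

Testing $Q_2$ on the indicator of that set yields $\lambda\ge h_0^4+2^{-11}\delta$. Therefore

$$
\sum_{t\ne\tau}x_tQ_{\tau,t}^2=\lambda-Q_{\tau,\tau}^2\ge(2^{-11}-2h_0^2-\delta)\,\delta. \tag{19}
$$

Let $\mu$ be the top eigenvalue of $A_1^TXA_1$, and let $\tilde a=(f_{\tau-j})_{j\in I}$, so that $\|\tilde a\|^2\le\delta$. For $t\ne\tau$ we have $Q_{\tau,t}\le\langle\tilde a,a_t\rangle+\theta f_{t-\tau}$. The left side of (19) is thus at most $2\mu\delta+2\theta^2\delta$.

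For large $N$ it follows that $\mu\ge2^{-13}=4\theta$. Since $\mu g=A_1^TXy$, we get $\|y\|_\infty\ge\mu\|g\|_\infty/2\ge2\theta\|g\|_\infty$. Again $g\in\Omega$.

*Other cascades.* All $w_t$ are positive, so every cascade is regular. In its last step, with $\|x\|_\infty=1$, we have $\sigma^2g=A_1^TXQ_qXy$. Since $0\le Q_{t,t'}\le w_{t-t'}$,

$$
\sigma^2\|g\|_\infty\le(1+\theta)W_q(0)\|y\|_\infty .
$$

Lemmas 3 and 4 give $\sigma^2\to W_1(0)W_q(0)=(1+\theta)^2W_q(0)$. Hence $g\in\Omega$ for large $M$. ∎

The iteration maps $\Omega$ into its interior without decreasing $J$. Consequently $\Omega$ contains a true local maximum of $J$, and the failure persists under small perturbations of the starting point.

With one sensor we always have $\varsigma_1^2\ge1/M$ and $J^*\le\sigma_1$, so the bound of [1] gives $J(s_{\rm SU})\ge J^*/M$. Taking $N=M$ for even $M$, or $N=M-1$ for odd $M$, shows that **the worst-case fraction of the optimum over single-source, single-sensor channels is $\Theta(1/M)$, both at the SU start and in the limit of the SEA.**

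## 5. Concluding Remarks

On a shift-invariant problem, a dominant singular vector spreads over many nearly equivalent delays, while an equalizer must select one. For regular cascades, each additional SVD shortens the response only to the square root of its length. This accounts, in the convolutive setting, for the advantage of the SU start over the TSVD. It also shows that neither start, nor a deeper regular cascade, gives a fixed fraction of the optimum for long equalizers.

The bounds concern SVD cascades and not all initializations. A single-tap start avoids the decay, and on the channels (18) it is within a constant factor of the optimum.

Several questions remain. We have treated one source and exact cumulants. With sources whose cumulants have both signs, the weights may oscillate, and Lemma 4 would not apply. The constant in Theorem 3 is large and was not optimized, and that example uses colored noise and a weak broadband signal. It would be useful to know how severe the trapping can be in white noise at moderate signal-to-noise ratios.

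## References

[1] E. Kofidis and P. A. Regalia, *Tensor approximation and signal processing applications*, Contemp. Math. 280, Amer. Math. Soc., 2001.

[2] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl. 23 (2002).

[3] O. Shalvi and E. Weinstein, *Super-exponential methods for blind deconvolution*, IEEE Trans. Inform. Theory 39 (1993).

[4] Z. Ding, R. A. Kennedy, B. D. O. Anderson and C. R. Johnson, Jr., *Ill-convergence of Godard blind equalizers in data communication systems*, IEEE Trans. Commun. 39 (1991).

[5] L. De Lathauwer, B. De Moor and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl. 21 (2000).

[6] A. Montanari and E. Richard, *A statistical model for tensor PCA*, arXiv:1411.1076.

[7] T. Szwagier, X. Mai and J. H. de Morais Goulart, *A random matrix analysis of symmetric tensor unfolding*, arXiv:2611.05137.

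[8] A. P. da Silva, P. Comon and A. L. F. de Almeida, *Rank-1 tensor approximation methods and application to deflation*, arXiv:1508.05273.

[9] M. Kac, W. L. Murdock and G. Szegő, *On the eigen-values of certain Hermitian forms*, J. Rational Mech. Anal. 2 (1953).

[10] *On dominant eigenvectors of Toeplitz covariance matrices*, arXiv:2612.41330.

[11] M. Klein and E. Rosenberger, *Harmonic approximation of difference operators*, arXiv:1706.06357.

[12] D. Bump, P. Diaconis, A. Hicks, L. Miclo and H. Widom, *Useful bounds on the extreme eigenvalues and vectors of matrices for Harper's operators*, arXiv:1508.05986.

[13] C. R. Johnson, Jr., P. Schniter, T. J. Endres, J. D. Behm, D. R. Brown and R. A. Casas, *Blind equalization using the constant modulus criterion: a review*, Proc. IEEE 86 (1998).
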